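# Reinforcement Learning from Human Feedback with Logarithmic Batches: A Reduction without Reward Inference and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning from human feedback (RLHF) when each annotator has an unknown reward and an unknown link function, and anonymously answers one comparison between two batches of trajectories. Comparisons of single trajectories do not determine the optimal policy in this model. We show that batches of logarithmic size do, in any environment and without a reward model. For analytic links with inverse temperature at most $\beta$, one randomized query of size $M$ returns a bit whose mean is affine in the population's reward, up to an error $e^{-\Omega(M/\beta)}$. Any RL algorithm for outcome rewards can be run on these bits. Reaching accuracy $\varepsilon$ takes batches of size $O(\beta\log\frac1\varepsilon)$ and multiplies the sample complexity by $O(\log^2\frac1\varepsilon)$. Both orders are optimal, already for two actions and a known logistic link. As a consequence, the optimal distortion of alignment falls from $\frac\beta2\coth\frac\beta2$ to $1+e^{-\Theta(M)}$ for fixed $\beta$. Logarithmic batches also suffice for arbitrary monotone links, including noiseless ones, when a reference policy has non-lattice returns.

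## 1 Introduction

RLHF usually fits a reward model to human comparisons and then optimizes the fitted reward. Zhang, Wei and Ying (2024) asked whether the first step is needed, and whether learning from comparisons is harder than learning from rewards. They let the annotator compare two *batches* of trajectories by average quality. For tabular MDPs and one noiseless annotator, their algorithm BSAD identifies the optimal policy using batches of size $O(\Delta_{\min}^{-2})$, where $\Delta_{\min}$ is the smallest value gap. Zhang and Ying (2025) used batches of polynomial size to find stationary policies under an unknown link.

**Limits of Single Comparisons:** Three known obstacles motivate batches. An optimal action can lose most single comparisons (Zhang et al., 2024). An unknown or noiseless link can leave the optimal policy undetermined (Wang et al., 2023). If annotators disagree and each answers once, every method can lose a factor $\frac\beta2\coth\frac\beta2$ in average reward, even with a known logistic link and unlimited data (Gölz et al., 2025). Since people can only read small batches, we ask how large a batch must be to remove all three obstacles, and how much harder than RL the problem then is.

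| Method | Link | Rewards | Batch size | Guarantee |
|---|---|---|---|---|
| P2R (Wang et al.) | known | shared, inferred | $1$ | $\varepsilon$-optimal |
| BSAD (Zhang et al.) | noiseless | shared | $O(\Delta_{\min}^{-2})$ | optimal, tabular |
| Sign-SZPO (Zhang and Ying) | unknown, smooth | shared | $\tilde O(d^2/\varepsilon^4)$ | $\varepsilon$-stationary |
| Nash learning (Gölz et al.) | logistic | individual | $1$ | ratio $\frac\beta2\coth\frac\beta2$ |
| Theorems 1–3 | individual, unknown, analytic | individual | $\Theta(\beta\log\frac1\varepsilon)$ | $\varepsilon$-optimal |
| Theorem 4 | individual, unknown, monotone | individual, non-lattice | $O(\log\frac1\varepsilon)$ | $\varepsilon$-optimal |

*Table 1: Dependence of the batch size on the accuracy. Here $d$ is the number of policy parameters.*

**Contributions:**

1. We turn one batched comparison into an almost exact sample of a rescaled reward (Theorem 1). The query depends only on $M$ and uses no estimate of any reward or link.
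2. We reduce RLHF to RL with outcome rewards, for every environment and every RL algorithm (Theorem 2).
3. We prove matching lower bounds (Theorem 3). Choosing between two actions for a Bradley–Terry population takes $\Theta(\varepsilon^{-2}\log^2\frac1\varepsilon)$ comparisons, against $\Theta(\varepsilon^{-2})$ numerical rewards. The smallest batch size attaining this rate is $\Theta(\beta\log\frac1\varepsilon)$.
4. We extend the reduction to arbitrary monotone links (Theorem 4) and to batches in which no trajectory is copied (Theorem 5).

**Comparison to Zhang et al. (2024):** Their batches are large enough for empirical averages to concentrate, which requires polynomial size. Our batches do not concentrate. Their composition is randomized so that the nonlinear part of the link cancels in expectation. The cancellation holds for each annotator separately, so it survives disagreement among annotators. Appendix A discusses other related work.

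## 2 Preliminaries

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

**Episodic MDP:** In each episode the agent runs a policy $\pi$ in an unknown MDP and observes a trajectory $\tau$. The state and action spaces are arbitrary.

**Trajectory Reward Model:** An annotator $u$ has a reward function $f_u$ from complete or partial trajectories to $[0,1]$. We assume no additive structure.

**Human Feedback:** A query is a pair of lists $\mathcal D_1,\mathcal D_0$ of observed trajectories. The lists have equal length, at most $M$. A fresh annotator $u$ is drawn from an unknown population and returns $o\in\{-1,1\}$ with
$$\mathbb E[o\mid u]=\sigma_u\big(\bar f_u(\mathcal D_1)-\bar f_u(\mathcal D_0)\big),$$
where $\bar f_u$ is the average over the list. The agent sees only $o$.

The centered link $\sigma_u:[-1,1]\to[-1,1]$ is nondecreasing. We take it to be odd, since showing the lists in random order replaces any link by its odd part. The noiseless oracle of Zhang et al. (2024) has $\sigma_u=\operatorname{sign}$. A *Bradley–Terry population* has $\sigma_u(y)=\tanh(\beta y/2)$ for all $u$.

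**Assumption 1.** For a known $\beta\ge1$, every link satisfies $|\sigma_u^{(j)}(y)|\le j!\,\beta^j$ for all $j\ge1$ and $|y|\le1$.

Bradley–Terry populations satisfy this by Cauchy's estimates, because $|\tanh z|\le1$ when $|\operatorname{Im}z|\le\pi/4$. Probit, cauchit, cloglog and unclipped linear links satisfy it too, with $\beta$ of the order of the inverse temperature. So do mixtures of these links.

**Problem Formulation:** The agent seeks a policy that is $\varepsilon$-optimal for $J(\pi)=\mathbb E_{\tau\sim\pi}f(\tau)$, where
$$f=\mathbb E_u[w_uf_u]/\bar w,\qquad \bar w=\mathbb E_u w_u>0.$$
Under Assumption 1, the weight $w_u$ is proportional to $\sigma_u'(0)$. If annotators share a reward, $f$ is that reward. If they share a link, $f$ is the plain population average. In general some weighting is unavoidable: halving an annotator's reward and doubling the steepness of the link changes no answer.

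## 3 Main Results for Analytic Links

**Definition 1 (Linear Query).** Consider a randomized procedure that takes trajectories $(\tau,\tau')$, asks at most one query, and returns $Y\in\{-1,1\}$. It is *$\eta$-linear* with weights $w_u\in[0,2/3]$ if, for all $u,\tau,\tau'$,
$$\big|\mathbb E[Y\mid u]-w_u\,(f_u(\tau)-f_u(\tau'))\big|\le\eta.$$

### 3.1 Algorithm

Define a probability distribution on the odd positive integers by
$$\alpha_{2j+1}=\frac2\pi\cdot\frac{\binom{2j}{j}}{4^j(2j+1)},\qquad\text{so that}\qquad\sum_{N\text{ odd}}\alpha_Nz^N=\frac2\pi\arcsin z.$$

> **Algorithm 1: Random-Walk Query, $\mathsf{RWQ}_M(\tau,\tau')$**
>
> 1. Draw $N\sim\alpha$. If $N>M$, return a uniform sign.
> 2. Let $L$ be the sum of $N$ independent uniform signs.
> 3. Let $\mathcal D_1$ hold $|L|$ copies of $\tau$ and $M-|L|$ copies of $\tau'$. Let $\mathcal D_0$ hold $M$ copies of $\tau'$.
> 4. Obtain the answer $o$ and return $Y=(-1)^{(|L|-1)/2}\,o$.

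The annotator is asked whether replacing a few copies of $\tau'$ by $\tau$ improves the batch. The answer is reversed when the number of replacements is $3$ modulo $4$.

An *outcome-reward algorithm* is an RL algorithm that receives, after each episode $\tau$, one Bernoulli variable with mean $r(\tau)$.

> **Algorithm 2: RLHF from an outcome-reward algorithm $\mathsf{Alg}$**
>
> Fix any trajectory $\tau_0$ and run $\mathsf{Alg}$. After each episode $\tau$, apply a linear query to $(\tau,\tau_0)$ and give $\mathsf{Alg}$ the bit $(1+Y)/2$.

Between queries, the wrapper stores only $\tau_0$. It is therefore model-free whenever $\mathsf{Alg}$ is.

### 3.2 Theoretical Results

**Theorem 1.** *Suppose Assumption 1 holds, $n\ge2$ is an integer, and $M\ge e\beta n$. With $x=f_u(\tau)-f_u(\tau')$, Algorithm 1 satisfies*
$$\Big|\mathbb E[Y\mid u]-\frac{2\sigma_u'(0)}{\pi M}\,x\Big|\le e^{-n}|x|.$$
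*In particular, it is $e^{-n}$-linear with $w_u=2\sigma_u'(0)/(\pi M)$.*

**Theorem 2.** *Run Algorithm 2 for $K$ episodes with an $\eta$-linear query. The law of the history and output of $\mathsf{Alg}$ is within total variation distance $\eta\sqrt K$ of its law under the outcome reward*
$$r(\tau)=\tfrac12+\tfrac{\bar w}{2}\big(f(\tau)-f(\tau_0)\big).$$

The rewards $r$ and $f$ have the same optimal policies, and every value gap is scaled by $\bar w/2$. Thus PAC, regret and instance-dependent guarantees for $r$ all transfer to $f$.

For the lower bounds, the *two-action problem* has one state, one step, two actions and an arbitrary Bradley–Terry population. The agent knows the link, may query adaptively, and must be $\varepsilon$-optimal with probability at least $3/4$.

**Theorem 3.** *There are absolute constants $c,\varepsilon_0>0$ such that the following hold in the two-action problem for all $\beta\ge1$ and $\varepsilon\le\varepsilon_0$.*

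*(a) Every successful algorithm with batches of size at most $M$ needs a budget of*
$$K\ \ge\ c\,\frac{\log^2(1/\varepsilon)}{\varepsilon^2}\Big(1+\frac\beta M\Big)^{c\log(1/\varepsilon)}$$
*queries. This includes $M=\infty$, which allows comparisons of arbitrary lotteries.*

*(b) If $M\le c\log(1/\varepsilon)$, there are two populations with opposite optimal actions and value gap $4\varepsilon$ for which every query of size exactly $M$ returns a fair coin flip.*

**Corollary 1 (The Cost of Human Feedback).**

*(i) Suppose Assumption 1 holds and $\mathbb E_u\sigma_u'(0)\ge\beta_0$ for a known $\beta_0>0$. Suppose that for every $a>0$, $\mathsf{Alg}$ finds an $a$-optimal policy for $r$ in $\Xi/a^2$ episodes with probability $1-\delta$, where $\Xi\ge1$. Put $\iota=\log\frac{2\Xi\beta}{\beta_0\varepsilon\delta}$. Then Algorithm 2 finds an $\varepsilon$-optimal policy for $f$ with probability $1-2\delta$, using*
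$$M=O(\beta\iota),\qquad K=O\Big(\frac{\beta^2}{\beta_0^2}\cdot\frac{\Xi\,\iota^2}{\varepsilon^2}\Big).$$
*For Bradley–Terry populations one can take $\beta/\beta_0=2$.*

*(ii) The two-action problem has minimax query complexity $\Theta(\varepsilon^{-2}\log^2\frac1\varepsilon)$. The smallest batch size at which this order is attained is $\Theta(\beta\log\frac1\varepsilon)$. The constants do not depend on $\beta$.*

**Proof Roadmap:** The mean of $Y$ is a high-order finite difference for the derivative of the link at zero. The absolute values of its coefficients sum to at most one, so a single random query implements it. For Theorem 3, we build a population whose mean answer is tiny on every query but has a large derivative at zero. Rational functions with this behavior are easy to write down. The main step is to realize them as mixtures of logistic curves of controlled total mass. Möbius inversion gives the mixture, and the prime number theorem bounds its mass. The proofs are in Appendix B.

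**Distortion:** Gölz et al. (2025) consider a Bradley–Terry population, finitely many responses, and a compact convex set $\Pi$ of policies such as a KL ball. The distortion of a method is the worst-case ratio $\max_{\pi\in\Pi}J(\pi)/\mathbb EJ(\hat\pi)$ in the limit of unlimited data. They show that its optimal value for single comparisons is $\frac\beta2\coth\frac\beta2$.

**Corollary 2.** *Let $M\ge2e\beta$, and suppose $\gamma=\frac{\pi M}{\beta}e^{-\lfloor M/(e\beta)\rfloor}<1$. A maximin policy in $\Pi$ for the game with payoff $\mathbb E[\mathsf{RWQ}_M(\tau,\tau')]$ has distortion at most $\frac{1+\gamma}{1-\gamma}$. Every method with batches of size exactly $M$ has distortion at least $1+e^{-CM}$.*

**Policy Gradient:** The same bit gives a first-order method for general policy classes.

**Corollary 3.** *Let $p_\theta(\tau)$ be the trajectory likelihood under $\pi_\theta$, satisfying the usual score identities. Suppose $J(\pi_\theta)$ is $\Lambda$-smooth and $\mathbb E\|\nabla\log p_\theta(\tau)\|^2\le G^2$. At step $k$, draw $\tau_k\sim\pi_{\theta_k}$, obtain $Y_k$ from an $\eta$-linear query on $(\tau_k,\tau_0)$, and set $\theta_{k+1}=\theta_k+Y_k\nabla\log p_{\theta_k}(\tau_k)/(G\sqrt{\Lambda K})$. Then*
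$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla J(\pi_{\theta_k})\|^2\le\frac{3G}{\bar w}\sqrt{\frac\Lambda K}+\Big(\frac{\eta G}{\bar w}\Big)^2.$$

With Theorem 1, the error floor is exponentially small in $M$, and the dimension enters only through $G$ and $\Lambda$. Under weaker smoothness of the link, Sign-SZPO has a floor of order $\sqrt d\,M^{-1/4}$ in gradient norm.

**Existence of Condorcet Winner:** In the setting of BSAD, roll out the optimal action and an action $a$ once each from $(h,s)$, and apply a linear query. The optimal action wins with probability at least $\frac12+\frac12(\bar w\Delta_h(s,a)-\eta)$. It is therefore the Condorcet winner once $\eta<\bar w\Delta_{\min}$. For the logistic link, $M=O(\beta\log(2/\Delta_{\min}))$ suffices.

## 4 Generalization to Arbitrary Links and Independent Rollouts

**Arbitrary Links:** The noiseless link violates Assumption 1. The agent can smooth it by padding both batches with rollouts of a reference policy $\pi_{\rm ref}$.

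**Theorem 4.** *Let the links be arbitrary odd nondecreasing functions. Suppose $0<\kappa\le1$, $T\ge C/\kappa$, and*
$$\big|\mathbb E_{\xi\sim\pi_{\rm ref}}e^{itf_u(\xi)}\big|\le1-\kappa\qquad\text{for all }u\text{ and }1\le t\le T.\tag{1}$$
*Put $m=\lceil6\log T\rceil$, $p=\lceil\kappa^{-1}\log T\rceil$ and $M=m+p$. Run $\mathsf{RWQ}_m$, adding $p$ fresh rollouts of $\pi_{\rm ref}$ to each batch, independently for the two batches. This query is $(C/T)$-linear, with weights $w_u\ge c\,\sigma_u(1/M)/\sqrt p$.*

Theorem 2 and Corollary 3 then apply with these weights. For the oracle of Zhang et al. (2024), condition (1) with $T=\operatorname{poly}(2/(\kappa\Delta_{\min}))$ reduces the batch size needed for a Condorcet winner from $O(\Delta_{\min}^{-2})$ to $O(\kappa^{-1}\log T)$.

Condition (1) is a finite-range form of Cramér's condition. It holds for all $T$ if the returns have uniformly bounded densities. It is also typical in tabular MDPs.

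**Lemma 1.** *Consider a tabular MDP with $A$ actions, horizon $H$ and a shared reward with values in $[0,1-\rho]$. Add an independent uniform variable on $[0,\rho]$ to the reward of each trajectory. With probability at least $1-CT\rho^{-2}e^{-c\rho^4A^H}$, the uniform policy satisfies (1) with $\kappa=\rho^2/50$.*

Some condition of this kind is necessary. If the returns are $0$, $x$ and $1$ with $0<x<1/M$, noiseless answers do not depend on $x$. They cannot reveal whether $x$ for sure beats a $1/(2M)$ chance of $1$.

**Independent Rollouts:** Algorithm 1 shows several copies of a trajectory. This can be avoided by randomizing only the size of the batch.

**Theorem 5.** *Under Assumption 1, for each $n\ge2$ there is an $e^{-n}$-linear query with $M=O(\beta^2n^3+n^4)$ and $w_u=\sigma_u'(0)/(2M)$. It draws a size $m\le M$, fills the batches of $\tau$ and $\tau'$ with $m-1$ fresh rollouts each from any one policy, and multiplies the answer by a sign determined by $m$.*

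The proofs for this section are in Appendix C.

## 5 Conclusion

With logarithmic batches, human comparisons can replace outcome rewards without reward inference, even when annotators disagree and their links are unknown. For Bradley–Terry populations, the worst-case cost in the accuracy parameter is a factor $\Theta(\log^2\frac1\varepsilon)$.

Our lower bounds rely on disagreement among annotators, and particular environments may be cheaper. The reduction may ask a query after every episode. Like earlier work on batches, it assumes that annotators judge a batch by its average reward. A deviation of size $\eta'$ in their mean answers adds at most $\eta'$ to $\eta$.

## A Related Work

**Reductions to Rewards:** Ailon et al. (2014) reduce dueling bandits with a linear link to ordinary bandits. Algorithm 2 applies that idea after the link has been made linear. Wang et al. (2023) give a reduction for a known link and a shared reward from a known class. By keeping a confidence set of rewards, they can use fewer queries than episodes. Chayti et al. (2026) estimate gaps without bias from repeated comparisons under a known link. Outcome-reward algorithms include those of Efroni et al. (2021) and Chen et al. (2025).

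**Heterogeneous Annotators:** Siththaranjan et al. (2024) show that standard reward learning aggregates annotators by Borda count. Gölz et al. (2025) observe that feedback affine in the utilities would remove distortion, and that single comparisons do not provide it. The upper bound in Corollary 2 follows their analysis of Nash learning (Munos et al., 2024). Other approaches use response times (Echenique et al., 2026) or repeated comparisons (Aiyer and Shao, 2026). Fox et al. (2012) identify the random coefficients logit model from derivatives of choice probabilities at zero. Our queries rest on the same principle, applied to a finite grid of batch compositions and to unknown links.

**Analytic Tools:** The central-difference series behind Algorithm 1 is classical, and its untruncated form is the Riesz–Boas interpolation formula (Boas, 1937). Theorem 4 uses dithering and Esseen's smoothing method. Theorem 5 uses Richardson extrapolation. Building hard distributions from extremal polynomials is standard in functional estimation (Cai and Low, 2011).

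## B Proofs of Results for Analytic Links

### B.1 Proof of Theorem 1

Fix $u$, and write $\sigma=\sigma_u$ and $h=x/M$. The batch averages differ by $|L|h$. Since $L$ is an odd integer and $\sigma$ is an odd function, for $N\le M$ we have
$$\mathbb E[Y\mid u,N]=\mathbb E\big[\sin(\pi L/2)\,\sigma(Lh)\mid N\big].\tag{2}$$

Let $\mathsf Dg(y)=\frac12[g(y+h)-g(y-h)]$. The product of the $N$ signs summing to $L$ is $(-1)^{(N-L)/2}$, so $\mathsf D^Ng(0)=\mathbb E[(-1)^{(N-L)/2}g(Lh)\mid N]$. Hence $\mathbb E[Y\mid u]=\mathcal L\sigma$, where
$$\mathcal Lg=\sum_{N\le M,\ N\text{ odd}}\alpha_N(-1)^{(N-1)/2}\,\mathsf D^Ng(0).$$

On polynomials of degree at most $M$, we have $\mathsf D=\sinh(h\frac d{dy})$, and $\mathsf D^N=0$ for $N>M$. The identity $\sum_N\alpha_N(-1)^{(N-1)/2}z^N=\frac2\pi\operatorname{arcsinh}z$ therefore gives $\mathcal LP=\frac2\pi hP'(0)$ for each such polynomial $P$.

Let $P$ be the Taylor polynomial of $\sigma$ at zero of degree $n-1$, and let $R=\sigma-P$. On $[-1,1]$, Assumption 1 gives $|R(y)|\le(\beta|y|)^n$ and $|R^{(n)}(y)|\le n!\beta^n$. All evaluation points lie in this interval because $N|h|\le1$.

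**Case 1:** If $N<n$, then $|\mathsf D^NR(0)|\le\sup_{|y|\le N|h|}|R(y)|\le(\beta n|h|)^n$.

**Case 2:** If $N\ge n$, note that $\mathsf D^nR$ is $h^n$ times an average of $R^{(n)}$. Further applications of $\mathsf D$ do not increase the supremum. So $|\mathsf D^NR(0)|\le n!(\beta|h|)^n\le(\beta n|h|)^n$.

Since $\sum_N\alpha_N=1$, we obtain $|\mathcal LR|\le(\beta n|x|/M)^n\le e^{-n}|x|$. Finally, $0\le w_u\le2\beta/(\pi M)<2/3$. ∎

### B.2 Proof of Theorem 2

Given the past and the current trajectory $\tau$, the supplied bit has a mean $r'$ with $|r'-r(\tau)|\le\eta/2$. Since $r(\tau)\in[1/6,5/6]$,
$$\mathrm{KL}\big(\mathrm{Ber}(r')\,\|\,\mathrm{Ber}(r(\tau))\big)\le\frac{(r'-r(\tau))^2}{r(\tau)(1-r(\tau))}\le2\eta^2.$$
All other conditional laws agree in the two experiments. The chain rule bounds the total divergence by $2K\eta^2$, and Pinsker's inequality gives the claim. ∎

### B.3 Proof of Theorem 3

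For a finite signed measure $\nu$ on $(0,1]$ with total variation norm $\|\nu\|$, let
$$g_\nu(s)=\int\tanh(\pi sx/2)\,\nu(dx).$$

**From measures to populations.** An annotator of type $x\in[-1,1]$ gives the two actions rewards $(1+x)/2$ and $(1-x)/2$. Suppose $\|\nu\|\le1$. Form a population from the positive part of $\nu$, the reflection of its negative part under $x\mapsto-x$, and the remaining mass at zero.

Let $t$ be the fraction of $\mathcal D_1$ taken by the first action minus the same fraction for $\mathcal D_0$. The mean answer to this query is $g_\nu(\beta t/\pi)$, and the value gap is $\int x\,d\nu=\frac2\pi g_\nu'(0)$. Reflecting the whole population reverses both signs. If $g_\nu'(0)=2\pi\varepsilon$, the two gaps are $\pm4\varepsilon$, so no policy is $\varepsilon$-optimal for both populations.

We need two lemmas on which functions have the form $g_\nu$.

**Lemma 2.** *Let $\lambda\in C^1(\mathbb R)$ vanish outside $[1,2]$. There is a measure $\nu$ with $\|\nu\|\le C\|\lambda'\|_\infty$ and $g_\nu(s)=s\int\frac{\lambda(v)}{v+s^2}\,dv$.*

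*Proof.* Let $\ell(y)=y/(1+y^2)$ and let $\mu$ be the Möbius function. The partial fraction expansion of $\tanh$, followed by Möbius inversion, gives
$$\tanh\frac{\pi y}2=\frac4\pi\sum_{k\text{ odd}}\frac{\ell(y/k)}k,\qquad\ell(y)=\frac\pi4\sum_{k\text{ odd}}\frac{\mu(k)}k\tanh\frac{\pi y}{2k}.$$
The double series in the inversion converges absolutely because $|\ell(y)|\le|y|$.

Put $\varrho(a)=2a^{-2}\lambda(a^{-2})$ for $a>0$. It is supported in $[2^{-1/2},1]$ and satisfies $\int|\varrho'|\le C\|\lambda'\|_\infty$. Substituting $v=a^{-2}$, and then $a=kx$ in the $k$-th term,
$$s\int\frac{\lambda(v)\,dv}{v+s^2}=\int\varrho(a)\ell(as)\,da=\int_0^1\tanh\frac{\pi sx}2\cdot\frac\pi4\sum_{k\text{ odd}}\mu(k)\varrho(kx)\,dx.$$
Fubini's theorem applies since $\sum_k\int x|\varrho(kx)|\,dx<\infty$. This identifies the density of $\nu$.

Let $m(y)=\sum_{k\le y,\,k\text{ odd}}\mu(k)$. Partial summation gives $\sum_{k\text{ odd}}\mu(k)\varrho(kx)=-\int m(a/x)\varrho'(a)\,da$. Therefore
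$$\|\nu\|\le\frac\pi4\int a|\varrho'(a)|\,da\cdot\int_1^\infty\frac{|m(y)|}{y^2}\,dy.$$

The prime number theorem with its classical error term states that $m_*(y)=\sum_{k\le y}\mu(k)$ is $O(ye^{-c\sqrt{\log y}})$ (Montgomery and Vaughan, 2007, Chapter 6). Since $m_*(y)=m(y)-m(y/2)$, we have $m(y)=\sum_{j\ge0}m_*(y/2^j)$. The last integral is thus at most $2\int_1^\infty|m_*(y)|y^{-2}\,dy<\infty$. ∎

Let $B_n$ be the probability density on $[1,2]$ proportional to $((v-1)(2-v))^{n+2}$. For a polynomial $P$, let $|P|$ be the sum of the absolute values of its coefficients.

**Lemma 3.** *Let $n\ge1$, and let $P(y,v)$ have total degree at most $n$. There is a measure $\nu$ with $\|\nu\|\le C^n|P|$ and*
$$g_\nu(s)=s\int_1^2\frac{B_n(v)P(s^2,v)}{(v+s^2)^{n+1}}\,dv.$$

*Proof.* Substituting $y=(y+v)-v$, write $P=\sum_{j=0}^nP_j(v)(y+v)^{n-j}$, where $\deg P_j\le n$ and $\sum_j|P_j|\le2^n|P|$. Integrate the $j$-th term by parts $j$ times. The displayed function becomes $s\int\lambda(v)(v+s^2)^{-1}dv$, with
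$$\lambda=\sum_{j=0}^n\frac{(B_nP_j)^{(j)}}{j!}.$$
Since $B_n$ vanishes to order $n+2$ at both endpoints, there are no boundary terms, and $\lambda$ extends by zero to a $C^1$ function.

The normalizing constant of $B_n$ is at most $2(16/3)^{n+2}$. So the polynomial $B_nP_j$ is bounded by $C^n|P_j|$ within complex distance one of $[1,2]$. Cauchy's estimates give $\|\lambda'\|_\infty\le C^n|P|$, and Lemma 2 applies. ∎

**Part (a).** Let $b=\beta/(5M)$, let $k\ge1$ be an integer, and let $\mathsf T_{2k}$ be the Chebyshev polynomial. Define
$$R(s)=\sin(2k\arctan s)\;\mathsf T_{2k}\Big(\sqrt{\tfrac{1+b^2}{1+s^2}}\Big),\qquad\Gamma=\mathsf T_{2k}\big(\sqrt{1+b^2}\big).$$
Then $|R(s)|\le1$ for $|s|\ge b$, and $R'(0)=2k\Gamma$. Moreover,
$$2\Gamma\ge\big(b+\sqrt{1+b^2}\big)^{2k}\ge\max\{(1+b)^{2k},(1+b^2)^k\}.$$

The first factor of $R$ equals $\operatorname{Im}(1+is)^{2k}/(1+s^2)^k$. The polynomial $\mathsf T_{2k}$ is even and has $|\mathsf T_{2k}|\le6^k$. Hence $R(s)=s\,Q(s^2)/(1+s^2)^{2k}$, where
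$$\deg Q\le n:=2k-1,\qquad|Q|\le48^k(1+b^2)^k\le2\cdot48^k\,\Gamma.$$

Apply Lemma 3 to $P(y,v)=v^nQ(y/v)$. It gives a measure with $\|\nu\|\le C^k\Gamma$ and
$$g_\nu(s)=\int_1^2B_n(v)\,v^{-1/2}R(s/\sqrt v)\,dv.$$
Thus $g_\nu'(0)\ge k\Gamma$, and $|g_\nu(s)|\le1$ for $|s|\ge\sqrt2\,b$.

Rescale $\nu$ so that $g_\nu'(0)=2\pi\varepsilon$. Its norm is then at most $C_1^k\varepsilon$ for an absolute constant $C_1>1$. Choose $k=\lfloor\log(1/\varepsilon)/\log C_1\rfloor$, so that $\|\nu\|\le1$.

A query has either $t=0$, in which case its mean answer is zero, or $|t|\ge1/M$. In the second case $|\beta t/\pi|\ge\sqrt2\,b$. So every mean answer has absolute value at most
$$z:=\frac{2\pi\varepsilon}{k\Gamma}\le\frac12.$$
The KL divergence between the answers of the two populations is at most $z\log\frac{1+z}{1-z}\le3z^2$ per query.

A successful algorithm separates the populations by total variation at least $1/2$. The chain rule and Pinsker's inequality give $3Kz^2\ge1/2$. Therefore
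$$K\ge\frac{k^2\Gamma^2}{24\pi^2\varepsilon^2}\ge\frac{k^2}{96\pi^2\varepsilon^2}\Big(1+\frac\beta M\Big)^{4k/5},$$
where we used $(1+b)^5\ge1+\beta/M$. For $M=\infty$ the same proof applies with $b=0$.

**Part (b).** Queries of size $M$ correspond to $s=0$ or $s=\pm s_j$, where $s_j=\beta j/(\pi M)$ and $1\le j\le M$. Apply Lemma 3 with $n=M$ and $P(y,v)=\prod_{j=1}^M(1-y/s_j^2)$. The product formula for $\sinh$ gives $|P|\le e^{\pi^2M/\beta}\le e^{\pi^2M}$.

The resulting $g_\nu$ vanishes at every query and has $g_\nu'(0)\ge2^{-M-1}$. After rescaling to $g_\nu'(0)=2\pi\varepsilon$, we have $\|\nu\|\le C^M\varepsilon$. This is at most one when $M\le c\log(1/\varepsilon)$. ∎

### B.4 Proofs of the Corollaries

**Corollary 1.** Take $M=\lceil e\beta n\rceil$. Theorem 1 gives $\bar w\ge w_0:=\beta_0/(6\beta n)$. Run $\mathsf{Alg}$ to accuracy $w_0\varepsilon/2$, which takes $K=4\Xi/(w_0\varepsilon)^2$ episodes. For $n=\lceil C\iota\rceil$ we have $e^{-n}\sqrt K\le\delta$, so Theorem 2 proves (i).

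For two actions, comparing empirical means gives $\Xi=O(1)$ at $\delta=1/8$. This proves the upper bounds in (ii), and Theorem 3(a) gives the lower bound on $K$. If $K=O(\varepsilon^{-2}\log^2\frac1\varepsilon)$, the same theorem forces $\log(1+\beta/M)=O(1/\log\frac1\varepsilon)$. Hence $M=\Omega(\beta\log\frac1\varepsilon)$. ∎

**Corollary 2.** Here $w=\beta/(\pi M)$ for every annotator. Theorem 1 and $|x|\le f_u(\tau)+f_u(\tau')$ give
$$\mathbb EY\ge w\big[(1-\gamma)f(\tau)-(1+\gamma)f(\tau')\big].$$
The game is antisymmetric by (2), so every $\pi\in\Pi$ has nonpositive payoff against a maximin policy $\hat\pi$. Thus $(1-\gamma)J(\pi)\le(1+\gamma)J(\hat\pi)$.

For the converse, apply Theorem 3(b) with $\varepsilon=\varepsilon_0e^{-M/c}$. A method has the same output law on both populations, so its expected value is at most $\frac12$ on one of them. The optimum on each is $\frac12+2\varepsilon$. ∎

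**Corollary 3.** The vector $Y_k\nabla\log p_{\theta_k}(\tau_k)/\bar w$ estimates $\nabla J$ with bias at most $\eta G/\bar w$ and second moment at most $G^2/\bar w^2$. The update uses it with step size $a=\bar w/(G\sqrt{\Lambda K})$. Writing $J_k=J(\pi_{\theta_k})$, smoothness gives
$$\mathbb E[J_{k+1}-J_k]\ge\frac a2\,\mathbb E\|\nabla J_k\|^2-\frac{a\eta^2G^2}{2\bar w^2}-\frac{a^2\Lambda G^2}{2\bar w^2}.$$
Sum over $k$ and use $0\le J\le1$. ∎

## C Proofs of the Generalizations

### C.1 Proof of Theorem 4

Fix $u$ and put $x=f_u(\tau)-f_u(\tau')$. Let $Z$ be the difference between the total rewards of the two paddings. It is symmetric, with characteristic function $\varphi^p$, where $\varphi(t)=|\mathbb Ee^{itf_u(\xi)}|^2$. By (1), $\varphi^p\le T^{-2}$ on $[1,T]$.

Let $F(y)=\sigma_u(y/M)$, extended by $\operatorname{sign}y$ outside $[-M,M]$. There is a symmetric random variable $\zeta$, taken independent of $Z$, such that
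$$\mathbb P(\zeta<y)\le\tfrac12(1+F(y))\le\mathbb P(\zeta\le y).$$
The odd function $g(y)=\mathbb EF(y+Z)$ satisfies the same inequalities with $U=\zeta+Z$ in place of $\zeta$. As in (2),
$$\mathbb E[Y\mid u]=\sum_{N\le m}\alpha_N\,\mathbb E[\sin(\pi L/2)\,g(Lx)\mid N].\tag{3}$$

**Smoothing.** Let $W$ be independent, with density proportional to $(\sin(y/4)/y)^4$. It has a finite first absolute moment. Its characteristic function $\psi$ is nonnegative and supported in $[-1,1]$.

The variable $V=U+W/T$ has a real characteristic function $\chi$, with $|\chi|\le T^{-2}$ on $[1,T]$ and $\chi=0$ beyond $T$. By Fourier inversion it has a density $q\le(1+1/T)/\pi\le1/2$, and
$$\tilde g(y):=2\mathbb P(V\le y)-1=\frac2\pi\int_0^T\chi(t)\frac{\sin ty}t\,dt.$$

For every $a\ge0$,
$$\mathbb P(|U-y|\le a/T)\,\mathbb P(|W|\le1)\le\mathbb P(|V-y|\le(a+1)/T)\le(a+1)/T.$$
Averaging over $a$ distributed as $|W|$ gives $|g(y)-\tilde g(y)|\le2\mathbb P(|U-y|\le|W|/T)\le C/T$. Replacing $g$ by $\tilde g$ in (3) therefore costs at most $C/T$.

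**Linearity.** For odd $N$,
$$\mathbb E[\sin(\pi L/2)\sin(L\theta)\mid N]=\mathbb E[\cos(L(\theta-\pi/2))\mid N]=\sin^N\theta.$$
So (3) with $\tilde g$ in place of $g$ equals $\frac2\pi\int_0^T\chi(t)\Psi(tx)\,t^{-1}dt$, where $\Psi(\theta)=\sum_{N\le m}\alpha_N\sin^N\theta$.

For $|\theta|\le1$, the arcsine series gives $|\Psi(\theta)-2\theta/\pi|\le|\theta|(\sin1)^m\le|\theta|/T$. For all $\theta$, this difference is at most $2|\theta|$. Splitting the integral at $t=1$ yields
$$\mathbb E[Y\mid u]=\frac{4x}{\pi^2}\int_0^T\chi(t)\,dt+O(1/T)=\frac4\pi q(0)\,x+O(1/T).$$
Set $w_u=\frac4\pi q(0)$. It lies in $[0,2/\pi]$ and does not depend on $(\tau,\tau')$.

**Weights.** Let $q_0$ be the density of $Z+W/T$, so that $q(0)=\mathbb Eq_0(\zeta)$. For $0\le t\le p^{-1/2}$, the bound $\varphi(t)\ge1-t^2/2$ gives $\varphi(t)^p\ge1/2$. Also $\psi(t/T)\ge1/2$ there, since $T$ is large. For $|y|\le1$, the inversion integrand for $q_0(y)$ is nonnegative on $[0,1]$, so
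$$\pi q_0(y)\ge\frac{\cos1}{4\sqrt p}-\frac1T\ge\frac1{16\sqrt p}.$$
The last step uses $T\ge16\sqrt p$, which follows from $T\ge C/\kappa$. Finally, $\mathbb P(|\zeta|\le1)\ge F(1)=\sigma_u(1/M)$, which gives the lower bound on $w_u$. ∎

### C.2 Proof of Lemma 1

Let $\Phi(t)=\sum_\tau\mathbb P(\tau)e^{itf(\tau)}$ under the uniform policy. For $t\ge1$, its mean over the perturbation has modulus at most
$$\frac{|\sin(\rho t/2)|}{\rho t/2}\le1-\frac{\rho^2}{25}.$$
Each trajectory has probability at most $A^{-H}$, so $\sum_\tau\mathbb P(\tau)^2\le A^{-H}$. By Hoeffding's inequality, $\Phi(t)$ is within $\rho^2/100$ of its mean except with probability $4e^{-c\rho^4A^H}$. Since $\Phi$ is $1$-Lipschitz, a union bound over a $(\rho^2/100)$-net of $[1,T]$ completes the proof. ∎

### C.3 Proof of Theorem 5

Let $m_0=\lceil30\beta^2n\rceil+4n^2$ and $M=4n^2m_0$. Every point of $I=[0,1/m_0]$ is within $1/M$ of a node $1/m$ with $m_0\le m\le M$.

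For a polynomial $q$ of degree at most $n$, Markov's polynomial inequality gives $\sup_I|q'|\le2n^2m_0\sup_I|q|$. Hence $\sup_I|q|\le2\max_m|q(1/m)|$. By linear programming duality, there are coefficients $\lambda_m$, depending only on $n$ and $m_0$, such that
$$\sum_m|\lambda_m|\le2,\qquad\sum_m\lambda_m\,q(1/m)=q(0)\quad\text{for all such }q.$$

Draw the size $m$ with probability $m|\lambda_m|/(2M)$, and multiply the answer by $\operatorname{sign}\lambda_m$. With the remaining probability, return a uniform sign. Then
$$\mathbb E[Y\mid u]=\frac1{2M}\sum_m\lambda_m\,m\,\mathbb E\sigma_u(X_m),\qquad X_m=\frac{x+Z_m}m,$$
where $x=f_u(\tau)-f_u(\tau')$ and $Z_m$ is a sum of $m-1$ i.i.d. symmetric variables in $[-1,1]$.

The odd moments of $Z_m$ vanish, and $\mathbb EZ_m^{2i}$ is a polynomial in $m$ of degree at most $i$. So for odd $j$, $m\,\mathbb EX_m^j$ is a polynomial in $1/m$ of degree at most $j-1$. Its constant term is $x$ if $j=1$, and zero otherwise. The Taylor polynomial of $\sigma_u$ of degree $n-1$ is odd, so it contributes exactly $\sigma_u'(0)x/(2M)$.

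The Taylor remainder contributes at most $\max_m\mathbb E(\beta|X_m|)^n$. Khintchine's inequality gives
$$\|X_m\|_{L^n}\le\frac{1+\sqrt{nm}}m\le2\sqrt{\frac n{m_0}}\le\frac1{e\beta}.$$
The remainder is therefore at most $e^{-n}$. ∎
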